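# Distributed Online Optimization with Unknown Agent Availability: Near-Minimax Network Regret on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices in a federated system come and go, and they rarely know how often the others are available or how the network is wired. We study distributed online convex optimization in the model of Achddou, Cesa-Bianchi and Qiu, where each of $N$ agents is active in a round with its own probability, and a link works only when both endpoints are active. We introduce Lottery-FTRL, an algorithm that is given neither the graph, nor the activation probabilities, nor $N$, nor the horizon $T$. Its expected network regret is $O(\Gamma\sqrt T)$, where $\Gamma$ averages, over pairs of agents, the square root of the expected time a message needs to travel between them. On every instance, we show that no algorithm can improve this dimension-free bound by more than a factor $O(\sqrt{\log N})$, even if it knows the instance. With a common activation probability $p$ and messages of $O(\log T)$ vectors on average, the regret is $O\big((\kappa^{1/4}/p)\sqrt{T\log N}\big)$, where $\kappa$ is the condition number of the Laplacian. The previous bound was $O\big((\kappa/p)\min\{\sqrt N,N^{1/4}/\sqrt p\}\sqrt T\big)$. On cycles and grids our bounds match up to constants for every $p\ge 1/N$.

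## 1 INTRODUCTION

In distributed online optimization (DOO), agents placed at the nodes of a graph face private sequences of convex losses. Each agent is evaluated on the aggregate of all losses, but it can talk only to its neighbors (Yan et al., 2013; Hosseini et al., 2013). When agents are always available, accelerated gossip attains the optimal dependence on the spectral gap up to a factor $\sqrt{\log N}$ (Wan et al., 2024).

Achddou et al. (2024) introduced a variant in which agent $v$ is active in each round with probability $p_v$. Inactive agents neither incur loss nor communicate. Performance is measured by the network regret, which averages over the active agents. Their main theorem bounds this regret for an algorithm called Gossip-FTRL. They leave two questions open: whether the accelerated rate extends to random availability, and whether the activation probabilities must be known.

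In this work we obtain the accelerated rate with no knowledge of the probabilities or of the graph. We do not use gossip. The agents exchange predictions, chosen by lottery, and never send gradients.

**Main contributions.**

- We design Lottery-FTRL and prove an $O(\Gamma\sqrt T)$ bound on its expected network regret, for any norm, regularizer, graph and activation probabilities. With $O(\log T)$ vectors per message on average, the bound is $O(\sqrt{\tau_{\max}T})$, where $\tau_{\max}$ is the largest expected travel time. With one vector on average, it grows by a factor $\log(2\tau_{\max})$ (Theorem 1).
- We prove a lower bound of order $\Gamma\sqrt{T/\log N}$ for every graph, every choice of activation probabilities and every horizon, in dimension $d\ge T$ (Theorems 2 and 3).
- We deduce a bound of order $\min\{(1-\rho)^{-1/2},\kappa^{1/4}/p_{\min}\}\sqrt{T\log N}$, where $1-\rho$ is the spectral gap of any i.i.d. gossip scheme (Corollary 1).
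- We determine the minimax rate up to constants on cycles and grids, also with random edge failures, and on cliques when $p\ge2/\sqrt N$.

**Technical challenges.** The loss of an active agent has weight $1/|S_t|$, where $S_t$ is the set of active agents, and no agent observes $|S_t|$. We let the active agents draw random tickets and spread the smallest one, so that each wins with probability exactly $1/|S_t|$. Every agent then adds to its own gradient a pull towards the winner's prediction. Across the network these pulls cancel in expectation, and they pay for the disagreement between agents.

An agent sees only provisional winners, and it cannot tell when the true one has arrived. We write the pull as a telescoping sum over dyadic delays and give each term its own learner. A delay $\tau$ of probability $w$ then adds $w\sqrt{\tau T}$ to the regret, rather than $\sqrt{w\tau T}$.

For the lower bound, hiding the losses from some agents is not enough, because informed agents may have negative regret. We use nonnegative losses with a common zero. This gives a bound in terms of travel times from large sets of agents. We compare these with travel times between single agents through a halving argument and a correlation inequality. The latter has to handle the dependence between edges that share an endpoint.

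## 2 SETTING AND NOTATION

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes, and let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of its Laplacian. The decision set $\mathcal X\subset\mathbb R^d$ is convex and compact. The local losses $\ell_t(v,\cdot)$ are convex and fixed in advance. Their subgradients have dual norm at most $L$, for an arbitrary norm $\|\cdot\|$.

The regularizer $\psi$ is continuous and $\mu$-strongly convex for this norm, with minimizer $x^\circ$ and range $D^2=\max\psi-\min\psi$. We write $R=D/\sqrt\mu$. By strong convexity, $\mathcal X$ has diameter at most $3R$. The notation $\lesssim$ hides absolute constants, and $a\wedge b=\min\{a,b\}$.

Agent $v$ belongs to $S_t$ with probability $p_v>0$, independently across agents and rounds. Like Achddou et al. (2024), we assume $m=\sum_vp_v\ge1$, and we speak of the *$p$-uniform* case when all $p_v$ equal $p$. Let $p_{\min}=\min_vp_v$, $\pi_v=p_v/m$ and $\pi(A)=\sum_{v\in A}\pi_v$.

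In round $t$, each $v\in S_t$ does the following.

1. It predicts $x_t(v)\in\mathcal X$ and observes $g_t(v)=\nabla\ell_t(v,x_t(v))$.
2. It sends one message to its active neighbors and receives theirs.

Omitting the rounds with $S_t=\emptyset$, the network regret is
$$
\mathrm{Reg}_T=\max_{x\in\mathcal X}\sum_{t=1}^T\frac1{|S_t|^2}\sum_{u,v\in S_t}\big(\ell_t(u,x_t(v))-\ell_t(u,x)\big).
$$

Let $I$ be a set of rounds. A *journey* from $u$ to $v$ in $I$ consists of agents $u=u_0,\dots,u_k=v$, with $k\ge1$, and rounds $t_1<\dots<t_k$ in $I$. For each $i$, the agents $u_{i-1}$ and $u_i$ must be equal or adjacent, and both must be in $S_{t_i}$. Let $\mathrm{Out}(A,I)$ be the set of agents reached by a journey in $I$ that starts in $A$. The *passage time* and its mean are
$$
X(A,v)=\min\{n: v\in\mathrm{Out}(A,[n])\},\qquad \tau(A,v)=\mathbb E X(A,v).
$$
We write $u$ for $\{u\}$ and set $\tau_{\max}=\max_{u,v}\tau(u,v)$. With $\chi(a)=\sqrt{a\wedge T}$, define
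$$
\Gamma=\sum_{u,v}\pi_u\pi_v\,\chi(\tau(u,v)),\qquad 
\Lambda=\max_{\emptyset\ne A\subseteq V}\ \pi(A)\sum_v\pi_v\,\chi(\tau(A,v)).
$$
Note that $1\le\Lambda\le\Gamma\le\sqrt{\tau_{\max}}$.

**Remark 1.** Unweighted gradients lead to the wrong objective when the $p_v$ differ. Take two adjacent agents with $p_1=1$ and $p_2=1/2$. Let $\mathcal X=[-1,1]$, $\psi(x)=x^2/2$, $\ell_t(1,x)=2x/5$ and $\ell_t(2,x)=-x$. The expected average loss of the active agents is $x/20$. However, the averaged gradient sum tracked by Gossip-FTRL drifts at rate $-1/20$. With a learning rate of order $T^{-1/2}$, both agents play $+1$ in all but $o(T)$ rounds on average, and the regret is linear. Hence the bound for non-uniform probabilities in Theorem 1 of Achddou et al. (2024) cannot hold as stated. We compare with their $p$-uniform bounds.

## 3 THE LOTTERY-FTRL ALGORITHM

The agents know $L$, $\psi$ and the round number. The only parameter is a sequence $1\ge\theta_0\ge\theta_1\ge\dots>0$, which controls the message size.

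**Learners.** A *learner* is a copy of scale-free FTRL (Orabona and Pál, 2018). After being fed $h_1,\dots,h_{k-1}$, it outputs
$$
y_k=\operatorname*{argmin}_{y\in\mathcal X}\Big\{\sum_{i<k}\langle h_i,y\rangle+\frac{\nu_{k-1}}{D\sqrt\mu}\psi(y)\Big\},\qquad \nu_k^2=\sum_{i\le k}\|h_i\|_*^2,
$$
with $y_k=x^\circ$ if $\nu_{k-1}=0$.

We also fix an odd map $\mathrm{sg}$ with $\|\mathrm{sg}(y)\|_*\le1$ and $\langle \mathrm{sg}(y),y\rangle=\|y\|$. The odd part of any measurable subgradient selection of the norm has these properties.

**Lotteries.** In round $t$, each active agent $u$ draws a ticket uniformly from $[0,1]$ and creates the *record* $(t,\text{ticket},x_t(u))$. For each lottery $t$, an agent keeps the record with the smallest ticket it has seen. Its message consists of its records for the lotteries that are still open.

Lifetimes are set by shared independent uniform variables $\omega_t\in[0,1]$. Lottery $t$ is open during $[t,t+2^j)$ for every $j$ with $\omega_t\le\theta_j$, and is closed otherwise. Up to round $T$, the expected number of records in a message is therefore at most
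$$
\sum_{j=0}^{\lceil\log_2T\rceil}2^j\theta_j. \tag{1}
$$
If all $\theta_j$ equal $1$, no shared randomness is needed.

Fix an agent $v$. Let $U_{t,j}$ be the owner of the smallest ticket among the agents of $S_t$ that reach $v$ in $[t,t+2^j)$. Set $U_{t,j}=\bot$ if there is none, and $U_{t,-1}=\bot$. Let $s_{t,j}=\mathrm{sg}\big(x_t(v)-x_t(U_{t,j})\big)$, or $0$ if $U_{t,j}=\bot$. Define
$$
c_{t,j}=\frac{\mathbb 1\{\omega_t\le\theta_j\}}{\theta_j},\qquad 
f_{t,j}=c_{t,j}(s_{t,j}-s_{t,j-1}),\qquad 
Z_{t,j}=c_{t,j}\mathbb 1\{U_{t,j}\ne U_{t,j-1}\}.
$$
If $\omega_t\le\theta_j$, then $v$ holds the record of $U_{t,j}$ at the end of round $t+2^j-1$. Indeed, a better record met along the journey would also have reached $v$. So $v$ knows $f_{t,j}$ and $Z_{t,j}$ at that time.

> **Algorithm 1: Lottery-FTRL, as run by agent $v$**
>
> Take part in the lotteries whenever active. Set $x_t(v)=x^\circ$ for $t\le3$. For $H=4,8,16,\dots$ run the epoch $[H,2H)$ as follows.
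>
> 1. Let $\hat p$ be the fraction of rounds of $[H/4,H/2)$ in which $v$ was active. Set $\lambda=8L\hat p$ and $J=\log_2(H/4)$.
> 2. For $0\le j\le J$, let $\hat a_j$ be the average of $Z_{t,j}$ over $t\in[H/2,3H/4)$.
> 3. Start a main learner, and two learners for each level $0\le j\le J$. At level $j$, cut the epoch into blocks of length $2^j$, served alternately by the two learners.
> 4. In round $t$, let $x_t(v)$ be the output of the main learner, and $y_{t,j}$ the output of the learner serving the current level-$j$ block. Set $e_{t,j}=2\hat a_j\,\mathrm{sg}(x_t(v)-y_{t,j})$. Feed the main learner with $\mathbb 1\{v\in S_t\}g_t(v)+\lambda\sum_{j\le J}e_{t,j}$.
> 5. When the block following a level-$j$ block $K$ is over, feed the learner that served $K$ with $\sum_{t\in K}(f_{t,j}-e_{t,j})$.

An inactive agent receives nothing, so it can postpone its updates until it wakes up. Thus $x_t(v)$ and $g_t(v)$ are defined for all $v$, and they depend only on the rounds before $t$.

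## 4 UPPER BOUNDS

Our main result holds for all horizons at once. Proofs not given in the text are in the appendix.

**Theorem 1.** *Suppose that every agent runs Lottery-FTRL. For every graph $G$, all activation probabilities and every $T$, the following hold.*

*(a) If $\theta_j=1$, then*
$$\mathbb E[\mathrm{Reg}_T]\lesssim RL\,\Gamma\sqrt T.$$

*(b) If $\theta_j=2^{-j}$, a message has at most $2+\log_2T$ records in expectation, and*
$$\mathbb E[\mathrm{Reg}_T]\lesssim RL\sqrt{\tau_{\max}T}.$$

*(c) If $\theta_j=2^{-j}/((j+1)(j+2))$, a message has at most one record in expectation, and*
$$\mathbb E[\mathrm{Reg}_T]\lesssim RL\sqrt{\tau_{\max}T}\,\log(2\tau_{\max}).$$

In (a), a message may contain $T$ records. In return, a few remote agents cost little. For example, on a clique with a pendant path of about $\sqrt N$ nodes and $p=1$, we have $\Gamma\lesssim1$, while $\tau_{\max}$ is of order $\sqrt N$.

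In the $p$-uniform case on a vertex-transitive graph, with $T\ge\tau_{\max}$, (b) is as good as (a). Indeed, averaging $\sqrt{\tau(u,v)}\le\sqrt{\tau(u,z)}+\sqrt{\tau(z,v)}$ over $z$ gives $\sqrt{\tau_{\max}}\le2\Gamma$.

**Comparison with previous bounds.** Let $\rho$ be the gossip parameter defined in Section 6. In the $p$-uniform case, with a learning rate tuned to $p$, $N$ and $T$, Theorem 1 of Achddou et al. (2024) gives a bound of order
$$\frac{RL}{1-\rho}\min\Big\{\sqrt N,\frac{N^{1/4}}{\sqrt p}\Big\}\sqrt T.$$
Tuning also to $\rho$ turns this into
$$
RL\sqrt{\frac Tp\Big(1+\min\{pN,\sqrt N\}\frac\rho{1-\rho}\Big)}. \tag{2}
$$
Section 6 shows that (b) never exceeds a constant multiple of (2), and that it is polynomially smaller on the standard examples.

For $p=1$, Corollary 1 recovers for the network regret the rate $\kappa^{1/4}\sqrt{T\log N}$ of Wan et al. (2024). Their result controls the regret of each agent, but their algorithm is tuned to $N$ and to the spectral gap.

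## 5 LOWER BOUND

The next result also covers algorithms that know the instance, share randomness, observe their entire local loss when active, and send messages of any size.

**Theorem 2.** *Let $\mathcal X$ be the Euclidean ball of radius $\sqrt2R$ in dimension $d\ge T$, so that $D/\sqrt\mu=R$ for $\psi=\frac12\|\cdot\|_2^2$. For every graph, all activation probabilities and every algorithm, there is a fixed sequence of convex $L$-Lipschitz local losses such that*
$$\mathbb E[\mathrm{Reg}_T]\ge \tfrac1{51}RL\,\Lambda\sqrt T.$$

**Theorem 3.** *For every graph, all activation probabilities and every $T$, we have $\Gamma\lesssim\Lambda\sqrt{\log N}$.*

In this setting, the minimax network regret of every instance therefore lies between constant multiples of $RL\Gamma\sqrt{T/\log N}$ and $RL\Gamma\sqrt T$. In particular, knowing the instance can save at most a factor $O(\sqrt{\log N})$.

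The lower bound of Achddou et al. (2024) is stated for a cycle with $p=1$. Its proof uses linear losses and drops the informed agents from the average, although their regret can be negative. We do not rely on it.

## 6 THE PASSAGE TIMES

We now relate passage times to familiar graph quantities. A gossip matrix $W_t$ is doubly stochastic, and its off-diagonal entries vanish outside the edges whose endpoints are both in $S_t$. For i.i.d. gossip matrices, let $\rho^2$ be the second largest eigenvalue of $\mathbb E[W_1^\top W_1]$, and assume $0<\rho<1$.

**Theorem 4.**

*(i) $\tau_{\max}\le\operatorname{diam}(G)/p_{\min}^2\lesssim\sqrt\kappa\,\log N/p_{\min}^2$.*

*(ii) $\tau_{\max}\le2+3\log N/\log(1/\rho)$.*

*(iii) In the $p$-uniform case with maximum degree $\Delta$, $\tau(A,v)\ge\operatorname{dist}(A,v)/(6e\Delta p^2)$.*

*Proof.* (i) Each edge of a shortest path is crossed after an expected wait of at most $p_{\min}^{-2}$ rounds. For connected non-complete graphs, Chung et al. (1994) prove
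$$\operatorname{diam}(G)\le1+\frac{\cosh^{-1}(N-1)}{\cosh^{-1}\big(\frac{\kappa+1}{\kappa-1}\big)},$$
which is at most $1+\frac12\sqrt\kappa\log(2N)$.

(ii) Since $X(v,v)\le X(u,v)$, we may take $u\ne v$. If $y\perp\mathbf 1$, then $W_ty\perp\mathbf 1$ and $\mathbb E\|W_ty\|_2^2\le\rho^2\|y\|_2^2$. Hence $\mathbb E\|W_n\cdots W_1\mathbf e_u-\mathbf 1/N\|_2^2\le\rho^{2n}$. If $X(u,v)>n$, entry $v$ of $W_n\cdots W_1\mathbf e_u$ is zero, so $\mathbb P(X(u,v)>n)\le N^2\rho^{2n}$. This is at most $1/2$ for $n=\lceil 3\log N/(2\log(1/\rho))\rceil$. Lemma 1(ii) then gives $\tau(u,v)\le2n$.

(iii) Let $\delta=\operatorname{dist}(A,v)\ge1$ and $n=\delta/(3e\Delta p^2)$. A union bound over simple paths ending at $v$ and over their crossing times gives
$$\mathbb P(X(A,v)\le n)\le\sum_{k\ge\delta}\Delta^k\binom{\lfloor n\rfloor}kp^{2k}\le\sum_{k\ge1}3^{-k}=\tfrac12 .$$
Thus $\tau(A,v)\ge n/2$. ∎

**Corollary 1.** *With $\theta_j=2^{-j}$, Lottery-FTRL satisfies*
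$$
\mathbb E[\mathrm{Reg}_T]\lesssim RL\min\Big\{\frac1{\sqrt{1-\rho}},\frac{\kappa^{1/4}}{p_{\min}}\Big\}\sqrt{T\log N}.
$$

Separating the cases $\rho\le N^{-1/4}$ and $\rho>N^{-1/4}$ in (ii) gives $\tau_{\max}\lesssim1+\sqrt N\rho/(1-\rho)$. As $\min\{pN,\sqrt N\}\ge p\sqrt N$, Theorem 1(b) is never worse than (2), up to a constant.

In the following $p$-uniform examples, with $T\ge\tau_{\max}$, Theorems 1(b) and 2 match up to constants.

**Clique.** Assume $p\ge2/\sqrt N$. Wait for $u$ to be active, and then for $v$ to be active in a later round. This takes $2/p$ rounds on average. Independently, some third agent is active in both rounds with probability $1-(1-p^2)^{N-2}\ge1-1/e$. Hence $\tau_{\max}\lesssim1/p$. The choice $A=V$ gives $\Lambda\ge p^{-1/2}$.

**2-dim grid and cycle.** Let $A$ be one contiguous half of the graph. A constant fraction of the agents lie at distance of order $\operatorname{diam}(G)$ from $A$. By (i) and (iii), both $\Lambda$ and $\sqrt{\tau_{\max}}$ are of order $\sqrt{\operatorname{diam}(G)}/p$. The cycle has $\kappa$ of order $N^2$, so the factor $\kappa^{1/4}/p$ is optimal for every $p\ge1/N$.

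The table lists the coefficient of $RL\sqrt T$ for $2/\sqrt N\le p\le1/2$. Bound (2) is evaluated with the Laplacian gossip matrices of Achddou et al. (2024), for which $1/(1-\rho)$ is of order $\kappa/p^2$.

| Graph | Bound (2) | Minimax rate |
|---|---|---|
| Clique | $N^{1/4}p^{-3/2}$ | $p^{-1/2}$ |
| Grid | $N^{3/4}p^{-3/2}$ | $N^{1/4}p^{-1}$ |
| Cycle | $N^{5/4}p^{-3/2}$ | $N^{1/2}p^{-1}$ |

## 7 RANDOM EDGES

Suppose that each edge between active agents works independently with probability $q$, and that journeys must use working edges. For $p=1$ this is the model of Lei et al. (2020).

The proofs of Theorems 1 and 2 use only that rounds are i.i.d., links are symmetric, and agents are activated independently. They therefore apply unchanged. Parts (i) and (iii) of Theorem 4 hold with $p_{\min}^2q$ and $p^2q$ in place of $p_{\min}^2$ and $p^2$. We do not claim Theorem 3 in this model.

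**Corollary 2.** *In the $p$-uniform case with $\theta_j=2^{-j}$,*
$$\mathbb E[\mathrm{Reg}_T]\lesssim \frac{RL}{p\sqrt q}\sqrt{\operatorname{diam}(G)\,T}\lesssim RL\frac{\kappa^{1/4}}{p\sqrt q}\sqrt{T\log N}.$$
*In the setting of Theorem 2 with $T\ge\tau_{\max}$, the first bound is tight on cycles and grids.*

The corresponding bound of Achddou et al. (2024) is of order $RL\frac{\kappa}{pq}\min\{\sqrt N,N^{1/4}/\sqrt p\}\sqrt T$.

## 8 OPEN PROBLEMS

A factor $\sqrt{\log N}$ separates our bounds on general graphs. Sharpening Theorem 3 cannot remove it, since bounded-degree expanders with $p=1$ and large $T$ have $\Lambda$ of order $1$ and $\Gamma$ of order $\sqrt{\log N}$. We do not know whether Theorem 1(a) can be achieved with short messages on every unknown instance. Finally, our upper bounds hold in expectation and our lower bound needs $d\ge T$. We do not address high-probability bounds or the minimax rate in fixed dimension.

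## References

- J. Achddou, N. Cesa-Bianchi, H. Qiu (2024). Distributed online optimization with stochastic agent availability. arXiv:2411.16477.
- N. Alon, V. Milman (1985). $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory B* 38.
- J. van den Berg, H. Kesten (1985). Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22.
- F. Chung, V. Faber, T. Manteuffel (1994). An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.* 7.
- A. Clementi, A. Monti, F. Pasquale, R. Silvestri (2011). Information spreading in stationary Markovian evolving graphs. arXiv:1103.0741.
- E. Cohen (1997). Size-estimation framework with applications to transitive closure and reachability. *JCSS* 55.
- T. Harris (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
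- S. Hosseini, A. Chapman, M. Mesbahi (2013). Online distributed optimization via dual averaging. *CDC*.
- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos (2021). Optimization in open networks via dual averaging. arXiv:2105.13348.
- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos (2022). Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. *JMLR* 23.
- J. Lei, P. Yi, Y. Hong, J. Chen, G. Shi (2020). Online convex optimization over Erdős–Rényi random networks. *NeurIPS*.
- D. Mosk-Aoyama, D. Shah (2008). Fast distributed algorithms for computing separable functions. *IEEE Trans. Inf. Theory* 54.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.
- F. Orabona, D. Pál (2018). Scale-free online learning. *Theoret. Comput. Sci.* 716.
- H. Qiu, M. Zhang, J. Achddou (2026a). Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901.
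- H. Qiu, M. Zhang, N. Cesa-Bianchi (2026b). Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404.
- C.-H. Rhee, P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Y. Wan, T. Wei, B. Xue, M. Song, L. Zhang (2024). Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173.
- S. Wang, M. Ji (2023). A lightweight method for tackling unknown participation statistics in federated averaging. arXiv:2306.03401.
- M. Weinberger, E. Ordentlich (2002). On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory* 48.
- F. Yan, S. Sundaram, S. Vishwanathan, Y. Qi (2013). Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. *IEEE TKDE* 25.
- S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang (2026). Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334.
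- J. Zhang, K. You, T. Başar (2017). Distributed discrete-time optimization in multi-agent networks using only sign of relative state. arXiv:1709.08360.

## A Additional related works

Recent work on DOO treats unknown feedback delays (Qiu et al., 2026a), bandit feedback (Qiu et al., 2026b) and compressed messages (Yang et al., 2026), with agents that are always available. Hsieh et al. (2021, 2022) forward gradients instead of averaging them and obtain bounds in terms of delays, including adaptive ones. Their open-network result has order $\sqrt{\tau T}$ for a deterministic bound $\tau$ on all delays, and concerns the unnormalized sum of the active losses. Here delays are unbounded and the normalization is not observed. Wang and Ji (2023) correct the bias of unknown participation rates in server-based federated learning by estimating the rates from the past.

Several of our tools are borrowed.

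- Enforcing agreement through a norm penalty is the idea of Zhang et al. (2017).
- Spreading the minimum of random tickets goes back to Cohen (1997) and Mosk-Aoyama and Shah (2008).
- Randomly truncated telescoping sums are used by Rhee and Glynn (2015).
- Alternating between learners to absorb a delay is due to Weinberger and Ordentlich (2002), and blocking is used in DOO by Wan et al. (2024).
- The auxiliary sequence in Lemma 3(ii) follows Nemirovski et al. (2009).
- The splitting step in Lemma 7 follows van den Berg and Kesten (1985).

Theorem 3 is in the spirit of bounds on the diameter (Alon and Milman, 1985) and on flooding times (Clementi et al., 2011) obtained from expansion.

## B Preliminary results

Let $\mathcal F_t$ be generated by the activations, tickets and lifetime variables of rounds $1,\dots,t$. Since rounds are i.i.d., $\mathbb P(v\in\mathrm{Out}(A,I))=\mathbb P(X(A,v)\le|I|)$ for every finite set $I$ of rounds. The function $\chi$ is nondecreasing, concave and subadditive.

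**Lemma 1 (Passage times).**

*(i) $X(u,v)$ and $X(v,u)$ have the same law. Moreover, $\tau(u,v)\ge1/p_v$ and $\tau(u,v)\le\tau(u,z)+\tau(z,v)$.*

*(ii) Let $X=X(A,v)$ and $\tau=\mathbb EX$. Then $\mathbb EX^2\le2\tau^2$ and $\mathbb P(X\le n)\le n/\tau$. In particular, $\mathbb P(X>\tau/2)\ge1/2$ and $\mathbb E\chi(X)\ge\chi(\tau)/3$.*

*Proof.* (i) Reversing the order of the rounds in $[n]$ reverses journeys. Reaching $v$ requires $v$ to be active. The triangle inequality follows by restarting at the stopping time $X(u,z)$.

(ii) Disjoint intervals of rounds are independent, so $\mathbb P(X>a+b)\le\mathbb P(X>a)\mathbb P(X>b)$. Summing over integers $a,b\ge0$ gives $\mathbb E[X(X+1)/2]\le\tau^2$. For an integer $n\ge1$, we also get $\tau\le n\sum_{k\ge0}\mathbb P(X>n)^k=n/\mathbb P(X\le n)$. ∎

With $0/0=0$, define
$$w_v=\mathbb E\frac{\mathbb 1\{v\in S_t\}}{|S_t|},\qquad w_{uv}=\mathbb E\frac{\mathbb 1\{u,v\in S_t\}}{|S_t|^2}.$$

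**Lemma 2 (Weights).** *We have $\sum_vw_v\le1$, $w_v\le2\pi_v$ and $w_{uv}\ge\pi_u\pi_v/9$. If $u\ne v$, then $w_{uv}\le4w_uw_v$.*

*Proof.* The first claim is immediate. Let $Y$ be a sum of independent Bernoulli variables, with mean $y$. Integrating $\mathbb Es^Y\le e^{-y(1-s)}$ over $[0,1]$ against $1$ and against $1-s$ gives
$$\mathbb E\frac1{1+Y}\le\frac1y,\qquad \mathbb E\frac1{(1+Y)(2+Y)}\le\frac1{y^2}.$$
Taking $Y=|S_t\setminus\{v\}|$ yields $w_v\le p_v\min\{1,1/(m-1)\}\le2\pi_v$. By Jensen's inequality, $w_{uv}\ge p_up_v/(2+m)^2\ge\pi_u\pi_v/9$, also when $u=v$.

For $u\neq v$, take $Y=|S_t\setminus\{u,v\}|$. Then
$$w_{uv}\le p_up_v\min\{1/4,y^{-2}\}\le\frac{4p_up_v}{(2+y)^2}.$$
Jensen's inequality gives $w_u\ge p_u/(2+y)$ and $w_v\ge p_v/(2+y)$. ∎

Part (i) of the next lemma is a version of the bound of Orabona and Pál (2018). We include its proof.

**Lemma 3 (Learners).**

*(i) For all $x\in\mathcal X$, $\sum_{k\le K}\langle h_k,y_k-x\rangle\le8R\nu_K$.*

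*(ii) Let $h_k,\bar h_k$ be bounded and adapted to a filtration $(\mathcal G_k)$, with $\mathbb E[h_k-\bar h_k\mid\mathcal G_{k-1}]=0$. Let $y_k$ be the outputs of a learner fed with $(h_k)$. For every random $x^*\in\mathcal X$,*
$$
\mathbb E\Big[\sum_k\langle\bar h_k,y_k-x^*\rangle\Bigm|\mathcal G_0\Big]\lesssim R\Big(\sum_k\mathbb E\big[\|h_k\|_*^2+\|\bar h_k\|_*^2\bigm|\mathcal G_0\big]\Big)^{1/2}.
$$

*Proof.* (i) Normalize $\min\psi=0$. Let $\Phi_k$ be the function minimized by $y_k$, and put $\delta_k=\Phi_k(y_k)+\langle h_k,y_k\rangle-\Phi_{k+1}(y_{k+1})$. Telescoping bounds the regret by $R\nu_K+\sum_k\delta_k$.

The function $\Phi_k$ is $(\nu_{k-1}/R)$-strongly convex, and $\Phi_{k+1}\ge\Phi_k+\langle h_k,\cdot\rangle$. Hence
$$\delta_k\le\langle h_k,y_k-y_{k+1}\rangle-\frac{\nu_{k-1}}{2R}\|y_k-y_{k+1}\|^2.$$
This is nonpositive if $h_k=0$. Otherwise,
$$
\delta_k\le R\min\Big\{\frac{\|h_k\|_*^2}{2\nu_{k-1}},3\|h_k\|_*\Big\}\le\frac{7R\|h_k\|_*^2}{2\nu_k}\le7R(\nu_k-\nu_{k-1}).
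$$

(ii) Let $y'_k$ be the outputs of a second learner, fed with $\bar h_k-h_k$. Then
$$\langle\bar h_k,y_k-x^*\rangle=\langle h_k,y_k-x^*\rangle+\langle\bar h_k-h_k,y_k'-x^*\rangle+\langle\bar h_k-h_k,y_k-y_k'\rangle.$$
The last term has conditional mean zero. Apply (i) to the sums of the other two, and then Jensen's inequality. ∎

Let $x^*$ attain the maximum in $\mathrm{Reg}_T$; it depends on the activations. Let $r_t$ be the corresponding term for round $t$. Let $U_t$ be the true winner of lottery $t$, with $U_t=\bot$ if $S_t=\emptyset$. Then $\mathbb P(U_t=u)=w_u$, and the mean pull on $v$ is
$$F_t(v)=\sum_uw_u\,\mathrm{sg}\big(x_t(v)-x_t(u)\big).$$
For an epoch with $4\le H\le T$, put $\mathcal T=[H,2H)\cap[T]$ and
$$Q_v=\mathbb E\sum_{t\in\mathcal T}\langle g_t(v)+8LF_t(v),\,x_t(v)-x^*\rangle.$$

**Lemma 4 (Regret decomposition).** $\ \mathbb E\sum_{t\in\mathcal T}r_t\le\sum_vw_vQ_v+O(RL\sqrt H)$.

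*Proof.* By Lipschitz continuity and convexity,
$$
r_t\le\frac1{|S_t|}\sum_{u\in S_t}\langle g_t(u),x_t(u)-x^*\rangle+\frac L{|S_t|^2}\sum_{u,v\in S_t}\|x_t(u)-x_t(v)\|.
$$
By Lemma 2, the mean of the second term given $\mathcal F_{t-1}$ is at most
$$
4L\sum_{u,v}w_uw_v\|x_t(u)-x_t(v)\|=8L\sum_vw_v\langle F_t(v),x_t(v)-x^*\rangle.
$$
The equality follows by pairing $(u,v)$ with $(v,u)$. Since $\mathrm{sg}$ is odd, $x^*$ cancels.

It remains to replace $\mathbb 1\{u\in S_t\}/|S_t|$ by $w_u$ in the first term. Call their difference $\xi_{t,u}$. The sum $\sum_{t,u}\xi_{t,u}\langle g_t(u),x_t(u)-x^\circ\rangle$ has mean zero. Now apply Lemma 3(ii) with $h_t=0$ and $\bar h_t=\sum_u\xi_{t,u}g_t(u)$, whose dual norm is at most $2L$. This gives $\mathbb E\sum_t\langle\bar h_t,x^\circ-x^*\rangle\lesssim RL\sqrt H$. ∎

## C Proof of Theorem 1

Fix an agent $v$. For $j\ge0$, define
$$
\phi_j(u)=1\wedge\frac{9\tau(u,v)}{2^j},\qquad b_j=\sum_uw_u\phi_j(u),\qquad b_j'=\sum_uw_u\phi_j(u)^2,
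$$
$$
\beta_j=2^{j/2}b_j+\sqrt{b_j'/\theta_j},\qquad a_j=\mathbb EZ_{t,j}.
$$
The variable $Z_{t,j}$ depends only on the randomness of the rounds in $[t,t+2^j)$, and its law does not depend on $t$.

**Lemma 5 (Lottery moments).**

*(i) $\mathbb P(U_{t,j-1}\ne U_t)\le b_j'$.*

*(ii) For every set $K$ of at most $2^j$ rounds, $\mathbb E\big(\sum_{t\in K}Z_{t,j}\big)^2\le2^j\beta_j^2$.*

*(iii) $a_j\le2^{-j/2}\beta_j$, and $\mathbb E|\hat a_j-a_j|\le3\beta_j/\sqrt H$ for $j\le J$.*

*Proof.* For $t'\ne t$, let $\mathcal N_{t,t'}(u)$ be the event that $u$ does not reach $v$ in $(t,t+2^{j-1})\setminus\{t'\}$. This event is determined by rounds other than $t$ and $t'$. The set has at least $2^{j-1}-2$ rounds and $X(u,v)\ge1$, so Lemma 1 gives
$$\mathbb P(\mathcal N_{t,t'}(u))\le\mathbb P\big(3X(u,v)>2^{j-1}\big)\le1\wedge\frac{72\,\tau(u,v)^2}{4^j}\le\phi_j(u)^2.$$
If $U_{t,j-1}\ne U_t$, then for some $u$ we have $U_t=u$ and $\mathcal N_{t,t'}(u)$ holds. This proves (i).

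Next, $U_{t,j}\ne U_{t,j-1}$ implies $U_{t,j-1}\ne U_t$. Hence $\mathbb EZ_{t,j}^2\le b_j'/\theta_j$. For $t\ne t'$, the weights $c_{t,j}$ and $c_{t',j}$ have mean one and are independent of each other, of the tickets and of the activations. Therefore
$$
\mathbb E[Z_{t,j}Z_{t',j}]\le\sum_{u,u'}w_uw_{u'}\,\mathbb P\big(\mathcal N_{t,t'}(u)\cap\mathcal N_{t',t}(u')\big)\le b_j^2,
$$
where the last step is Cauchy–Schwarz. The second moment in (ii) is thus at most $4^jb_j^2+2^jb_j'/\theta_j\le2^j\beta_j^2$.

The first claim of (iii) follows from (ii) and Jensen's inequality. For the second, cut $[H/2,3H/4)$ into blocks of length $2^j$. The sums of $Z_{t,j}$ over the odd blocks are independent, and so are those over the even blocks. Hence
$$\operatorname{Var}(\hat a_j)\le\frac{16}{H^2}\cdot2\cdot\frac H{4\cdot2^j}\cdot2^j\beta_j^2=\frac{8\beta_j^2}H.\qquad∎$$

**Lemma 6 (One agent).** $\ Q_v\lesssim RL\sqrt H\big(p_v^{-1/2}+\sum_{j\le J+1}\beta_j\big)$.

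*Proof.* We drop $v$ from the notation. Let $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_{H-1}]$, $\epsilon_j=|\hat a_j-a_j|$ and $\bar f_{t,j}=\mathbb E[f_{t,j}\mid\mathcal F_{t-1}]$.

We have $\|f_{t,j}\|_*\le2Z_{t,j}$, and $Z_{t,j}$ is independent of $\mathcal F_{t-1}$. Hence $\|\bar f_{t,j}\|_*\le2a_j$, which implies
$$
\langle\bar f_{t,j},x_t-y_{t,j}\rangle\le2a_j\|x_t-y_{t,j}\|\le\langle e_{t,j},x_t-y_{t,j}\rangle+6R\epsilon_j. \tag{3}
$$
By telescoping, $\sum_{j\le J}\bar f_{t,j}=\mathbb E[s_{t,J}\mid\mathcal F_{t-1}]$. The vector $F_t$ is the same conditional mean with $U_t$ in place of $U_{t,J}$. Since $2^{J+1}=H/2$, Lemma 5(i) gives
$$
\Big\|F_t-\sum_{j\le J}\bar f_{t,j}\Big\|_*\le2b'_{J+1}\le\frac{3\beta_{J+1}}{\sqrt H}. \tag{4}
$$
Combining (3) and (4), with sums over $t\in\mathcal T$ and $j\le J$,
$$
\begin{aligned}
\sum_t\langle p_vg_t+\lambda F_t,x_t-x^*\rangle\le{}&\underbrace{\sum_t\Big\langle p_vg_t+\lambda\sum_je_{t,j},\,x_t-x^*\Big\rangle}_{(A)}
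+\lambda\sum_j\underbrace{\sum_t\langle\bar f_{t,j}-e_{t,j},\,y_{t,j}-x^*\rangle}_{(B_j)}\\
&+\lambda R\Big(6H\sum_j\epsilon_j+9\sqrt H\beta_{J+1}\Big).
\end{aligned}
$$

*Term (A).* The vector in (A) is the mean, given $\mathcal F_{t-1}$, of the feedback of the main learner. Lemma 3(ii) gives
$$\mathbb E_0(A)\lesssim R\sqrt H\Big(L\sqrt{p_v}+\lambda\sum_j\hat a_j\Big).$$

*Term $(B_j)$.* Consider one of the two learners of level $j$, and let $K_k$ be its $k$-th block. Put
$$h_k=\sum_{t\in K_k\cap\mathcal T}(f_{t,j}-e_{t,j}),\qquad\bar h_k=\sum_{t\in K_k\cap\mathcal T}(\bar f_{t,j}-e_{t,j}).$$
Truncating the last block at $T$ changes no output used in $\mathcal T$.

Let $\mathcal G_0=\mathcal F_{H-1}$ and $\mathcal G_k=\mathcal F_{\max K_k+2^j}$. Both vectors are $\mathcal G_k$-measurable, and $\mathcal G_{k-1}\subseteq\mathcal F_{t-1}$ for $t\in K_k$. So Lemma 3(ii) applies. By Lemma 5,
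$$\mathbb E_0\big[\|h_k\|_*^2+\|\bar h_k\|_*^2\big]\lesssim2^j\beta_j^2+4^j\hat a_j^2.$$
The two learners serve at most $H/2^j$ blocks in total, so
$$\mathbb E_0(B_j)\lesssim R\sqrt H\big(\beta_j+2^{j/2}\hat a_j\big).$$

*Conclusion.* By Lemma 5(iii), $\hat a_j\le2^{j/2}\hat a_j\le\beta_j+\sqrt H\epsilon_j$. Therefore
$$
\mathbb E_0\sum_t\langle p_vg_t+\lambda F_t,x_t-x^*\rangle\lesssim RL\sqrt{Hp_v}+\lambda R\sqrt H\Big(\sum_{j\le J+1}\beta_j+\sqrt H\sum_{j\le J}\epsilon_j\Big).
$$
The variables $\lambda$ and $\epsilon_j$ depend on disjoint sets of rounds, so they are independent. Also $\mathbb E\lambda=8Lp_v$ and $\sqrt H\,\mathbb E\epsilon_j\le3\beta_j$.

Finally, $\|F_t\|_*\le1$, so replacing $\lambda$ by $8Lp_v$ on the left costs at most $24RLH\,\mathbb E|\hat p-p_v|\le48RL\sqrt{Hp_v}$. Taking expectations and dividing by $p_v$ proves the lemma. ∎

*Proof of Theorem 1.* The message sizes follow from (1). Put $\Gamma_v=\sum_u\pi_u\chi(\tau(u,v))$. By Lemma 1, $\Gamma_v\ge\chi(1/p_v)\ge1$.

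If $1/p_v\le T$, use Lemma 6. Otherwise $\Gamma_v=\sqrt T$, and we use the trivial bound $Q_v\le27RLH$. In both cases,
$$Q_v\lesssim RL\sqrt H\Big(\Gamma_v+\sum_{j:\,2^j\le T}\beta_j\Big).$$
For every $\tau\ge1$, summing two geometric series gives
$$
\sum_{j:\,2^j\le T}2^{j/2}\Big(1\wedge\frac{9\tau}{2^j}\Big)\lesssim\chi(\tau). \tag{5}
$$
Since $w_u\le2\pi_u$, it follows that $\sum_j2^{j/2}b_j\lesssim\Gamma_v$. It remains to bound $\sum_j\sqrt{b_j'/\theta_j}$.

- In case (a), $\sqrt{b_j'}\le\sqrt{b_j}\le2^{j/2}b_j+2^{-j/2}$. The sum is $O(\Gamma_v)$.
- In case (b), $\sqrt{b_j'}\le1\wedge(9\tau_{\max}/2^j)$. By (5), the sum is $O(\sqrt{\tau_{\max}})$.
- In case (c), term $j$ has an extra factor of at most $j+2$. The sum is $O(\sqrt{\tau_{\max}}\log(2\tau_{\max}))$.

Insert these bounds in Lemma 4, using $\sum_vw_v\Gamma_v\le2\Gamma\le2\sqrt{\tau_{\max}}$. The values $\sqrt H$ over all epochs sum to $O(\sqrt T)$, and the first three rounds contribute at most $9RL$. ∎

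## D Proof of Theorem 2

Let $A$ attain the maximum in $\Lambda$. Draw independent uniform signs $\sigma_1,\dots,\sigma_T$ and set $x^\dagger=RT^{-1/2}(\sigma_1,\dots,\sigma_T,0,\dots,0)$. Let $P_t$ be the projection on the first $t$ coordinates, and define
$$\ell_t(u,x)=L\,\mathbb 1\{u\in A\}\,\|P_t(x-x^\dagger)\|_2.$$
All losses are nonnegative and vanish at $x^\dagger\in\mathcal X$. Hence
$$
\mathrm{Reg}_T=L\sum_t\sum_{u\in A,\,v\in V}\frac{\mathbb 1\{u,v\in S_t\}}{|S_t|^2}\|P_t(x_t(v)-x^\dagger)\|_2 .
$$

Condition on all activations and on the randomness of the algorithm. Let
$$K_t(v)=\{i\in[t]: v\notin\mathrm{Out}(A,[i,t))\}.$$
The sign $\sigma_i$ appears only in the losses of agents of $A$ in rounds $i$ and later. Information travels only along journeys, so $x_t(v)$ does not depend on the signs indexed by $K_t(v)$. Flip all of these signs at once and use $\|a-b\|_2+\|a+b\|_2\ge2\|b\|_2$ on those coordinates. This gives
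$$\mathbb E_\sigma\|P_t(x_t(v)-x^\dagger)\|_2\ge R\sqrt{|K_t(v)|/T}.$$

The set $K_t(v)$ is independent of $S_t$. For $0\le k<t$, we have $|K_t(v)|>k$ exactly when $v\notin\mathrm{Out}(A,[t-k,t))$. So $|K_t(v)|$ has the law of $t\wedge X(A,v)$. For $t\ge T/2$, Lemma 1(ii) gives $\mathbb E\sqrt{|K_t(v)|}\ge\chi(\tau(A,v))/\sqrt8$. By Lemma 2,
$$
\mathbb E[\mathrm{Reg}_T]\ge\frac T2\cdot\frac{RL}{\sqrt T}\sum_{u\in A,\,v\in V}\frac{\pi_u\pi_v}9\cdot\frac{\chi(\tau(A,v))}{\sqrt8}\ge\frac{RL\Lambda\sqrt T}{51}.
$$
Some fixed choice of the signs attains at least this average. ∎

## E Proof of Theorem 3

### E.1 Preliminary result

Let $\mathcal Y_M(u,v)$ be the event that some agent is active in a round $t\in[M]$ and reaches both $u$ and $v$ in $(t,M]$. The next lemma shows that agents who are likely to have such a common source can also reach each other. The difficulty is that the source may depend on the activations.

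**Lemma 7.** $\ \mathbb P(\mathcal Y_M(u,v))\le34\,\mathbb P(X(u,v)\le4M)$.

*Proof.* For $u=v$, the event implies $X(u,u)\le M$. Assume $u\ne v$.

*Step 1: reduction to forks.* Reverse time. Now $u$ and $v$ both reach an agent that is active again later in $[M]$. Erase the loops of the two journeys. Stop both at the first agent $z$ of the first path that lies on the second path.

If $z\in\{u,v\}$, then one of $u,v$ reaches the other. This has probability at most $2\,\mathbb P(X(u,v)\le M)$.

Otherwise, $z$ is active at least twice in $[M]$, because either the first journey continues from $z$ or $z$ is the original endpoint. We then have a *fork*: two journeys in $[M]$ along simple paths, from $u$ and from $v$, that share only their endpoint $z\notin\{u,v\}$, with $z$ active at least twice in $[M]$.

*Step 2: splitting.* In a fork, give role 3 to $z$, role 1 to the other agents of the first path, and role 2 to the other agents of the second path. Take independent copies $S^1,S^2,S^3$ of the activation sequence. For $W\subseteq V$, let $\mathcal E_W$ be the event that a fork exists under the following reading. An agent of $W$ in role $i$ uses $S^i$, and an agent outside $W$ always uses $S^1$.

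Fix $y\notin W$ and condition on the variables of all other agents. Let $\mathcal A_i\subseteq\{0,1\}^M$ be the set of activation patterns of $y$ for which some fork avoids $y$ or uses $y$ in role $i$. Each $\mathcal A_i$ is increasing. Harris's inequality (1960) states that decreasing events are positively correlated under a product measure. Conditionally, we get
$$
\mathbb P(\mathcal E_W^c)=\mathbb P\Big(\bigcap_i\mathcal A_i^c\Big)\ge\prod_i\mathbb P(\mathcal A_i^c)=\mathbb P(\mathcal E_{W\cup\{y\}}^c).
$$
By induction, the probability of a fork is $\mathbb P(\mathcal E_\emptyset)\le\mathbb P(\mathcal E_V)$.

*Step 3: a random shift.* Under $S^1$, call an agent *informed* in round $t$ if it belongs to $\{u\}\cup\mathrm{Out}(u,[t-1])$. Let $\mathcal U_z$ be the set of rounds in $[2M]$ in which $z$ has an active informed neighbor. Define $\mathcal V_z$ in the same way from $v$ and $S^2$. Put $\alpha_z=p_z|\mathcal U_z|$ and $\alpha_z'=p_z|\mathcal V_z|$.

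For $k\in[M]$, replacing $(S^2_t)_t$ by $(S^2_{t+k})_t$ does not change $\mathbb P(\mathcal E_V)$. After this replacement, $\mathcal E_V$ requires an agent $z$ whose set of $S^3$-active rounds in $[M]$ has at least two elements and meets both $\mathcal U_z$ and $\mathcal V_z-k$. Let $q_{z,k}$ be the probability of this requirement for $z$, given $S^1$ and $S^2$.

The two sets are met either in distinct rounds, or in a common round accompanied by a second activation. Hence
$$
q_{z,k}\le\min\{1,\alpha_z,\alpha_z'\},\qquad q_{z,k}\le\alpha_z\alpha_z'+Mp_z^2\,|\mathcal U_z\cap(\mathcal V_z-k)|.
$$
Since $\sum_k|\mathcal U_z\cap(\mathcal V_z-k)|\le|\mathcal U_z||\mathcal V_z|$, the average of $q_{z,k}$ over $k\in[M]$ is at most
$$\min\{1,\alpha_z,\alpha_z',2\alpha_z\alpha_z'\}\le2(1\wedge\alpha_z)(1\wedge\alpha_z').$$
A union bound over $z$ and the concavity of $a\mapsto1\wedge a$ give
$$
\mathbb P(\mathcal E_V)\le2\,\mathbb E\Big[1\wedge\sum_z(1\wedge\alpha_z)(1\wedge\alpha_z')\Big]. \tag{6}
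$$

*Step 4: from exposure to arrival.* Let $I=\{u\}\cup\mathrm{Out}(u,[2M])$ under $S^1$. We claim that for fixed weights $\gamma_z\in[0,1]$,
$$
\mathbb E\Big[1\wedge\sum_z\gamma_z(1\wedge\alpha_z)\Big]\le4\,\mathbb E\Big[1\wedge\sum_{z\in I}\gamma_z\Big]. \tag{7}
$$
Reveal $S^1$ round by round, first the informed agents and then the others one at a time. Call the revelation of an uninformed $z$ in a round of $\mathcal U_z$ a *trial*. Given the past, it succeeds with probability $p_z$, and $z$ is then informed from the next round on.

Let $Y$ be the sum of $\gamma_z$ over the successful trials, and $\hat Y$ the sum of $\gamma_zp_z$ over all trials. If $z\notin I$, every round of $\mathcal U_z$ is a trial. Therefore
$$Y\le\sum_{z\in I}\gamma_z,\qquad\sum_z\gamma_z(1\wedge\alpha_z)\le\sum_{z\in I}\gamma_z+\hat Y.$$
Let $Y^\circ$ and $\hat Y^\circ$ be the two sums stopped when the first one reaches $1$. Optional stopping gives $\mathbb E\hat Y^\circ=\mathbb EY^\circ$. Since increments are at most $1$, we have $Y^\circ\le2(1\wedge Y)$. Also $1\wedge\hat Y\le\hat Y^\circ+\mathbb 1\{Y\ge1\}$. Thus $\mathbb E[1\wedge\hat Y]\le3\,\mathbb E[1\wedge Y]$, and (7) follows.

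*Step 5: conclusion.* Define $I'$ like $I$, from $v$ and $S^2$. Apply (7) given $S^2$, with $\gamma_z=1\wedge\alpha_z'$. Then apply its analogue for $S^2$ given $S^1$, with $\gamma_z=\mathbb 1\{z\in I\}$. By (6),
$$\mathbb P(\mathcal E_V)\le32\,\mathbb P(I\cap I'\ne\emptyset).$$
If $I\cap I'\neq\emptyset$, then $u$ reaches $v$ under the i.i.d. sequence $S^1_1,\dots,S^1_{2M},S^2_{2M},\dots,S^2_1$. So $\mathbb P(I\cap I'\ne\emptyset)\le\mathbb P(X(u,v)\le4M)$. Adding the term from Step 1 completes the proof. ∎

### E.2 Proof of the theorem

Let $r=\lceil256\Lambda^2\rceil$. If $r>T$, then $\Gamma\le\sqrt T\lesssim\Lambda$. Assume $r\le T$.

*Large sets spread quickly.* If $\pi(A)\ge1/4$, the inequalities of Markov and Jensen give
$$\sum_v\pi_v\,\mathbb P(X(A,v)>r)\le\frac1{\sqrt r}\sum_v\pi_v\chi(\tau(A,v))\le\frac{4\Lambda}{\sqrt r}\le\frac14.$$
So $\pi(\mathrm{Out}(A,[r]))\ge1/2$ with probability at least $1/2$. Repeating over disjoint intervals, we obtain
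$$
\mathbb E\min\{n:\pi(\mathrm{Out}(A,[n]))\ge1/2\}\le2r\qquad\text{whenever }\pi(A)\ge1/4. \tag{8}
$$

*Halving the sources.* Let $t_0$ be the first time at which the set $A_0$ of agents that have been active satisfies $\pi(A_0)\ge1/2$. By (8) with $A=V$, we have $\mathbb Et_0\le2r$.

Suppose that at a stopping time $t_i$ we have a set $A_i\subseteq A_0$ such that $A_i\cup\mathrm{Out}(A_i,(t_0,t_i])$ has $\pi$-weight at least $1/2$. Split $A_i$ into two parts of size at most $\lceil|A_i|/2\rceil$. For one part, which we call $A_{i+1}$, the set
$$B=A_{i+1}\cup\mathrm{Out}(A_{i+1},(t_0,t_i])$$
has weight at least $1/4$. Let $t_{i+1}$ be the first time at which $\mathrm{Out}(B,(t_i,t_{i+1}])$ has weight at least $1/2$. This set is contained in $\mathrm{Out}(A_{i+1},(t_0,t_{i+1}])$, so the construction continues. By (8) and the strong Markov property, $\mathbb E[t_{i+1}-t_i]\le2r$.

After $k=\lceil\log_2N\rceil$ steps, $A_k$ is a single agent. It was active by time $t_0$, and it reaches a set of weight at least $1/2$ in $(t_0,t_k]$. Let $M=4r(k+1)$, so that $\mathbb P(t_k\le M)\ge1/2$. Then $\sum_{u,v}\pi_u\pi_v\mathbb P(\mathcal Y_M(u,v))\ge1/8$, and Lemma 7 gives
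$$\sum_{u,v}\pi_u\pi_v\,\mathbb P(X(u,v)\le4M)\ge\frac1{272}.$$

*A fixed source.* It follows that some fixed agent $o$ satisfies $\mathbb E\,\pi(\mathrm{Out}(o,[4M]))\ge1/272$. With $c=1/544$, this weight is at least $c$ with probability at least $c$.

Let $\zeta$ be the first time at which $A=\mathrm{Out}(o,[\zeta])$ has weight at least $c$. Repeating over disjoint intervals gives $\mathbb E\zeta\le4M/c$. Restarting at time $\zeta$ gives $\mathbb E[X(o,v)\mid\mathcal F_\zeta]\le\zeta+\tau(A,v)$. By Lemma 1(ii), the properties of $\chi$ and the definition of $\Lambda$,
$$
\sum_v\pi_v\chi(\tau(o,v))\le3\sum_v\pi_v\,\mathbb E\chi(X(o,v))\le3\sqrt{4M/c}+3\Lambda/c\lesssim\Lambda\sqrt{\log N}.
$$
Finally, Lemma 1(i) and the subadditivity of $\chi$ give $\Gamma\le2\sum_v\pi_v\chi(\tau(o,v))$. ∎
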